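# Optimal order inclusion–exclusion schemes for stochastic programs with complete recourse

Claude

*Autonomous unpublished manuscript*

The gradient of an expected recourse function is determined by the probabilities that the second-stage bases are optimal. Birge and Qi proposed estimating these probabilities by inclusion–exclusion, using only intersections of a few events. We determine how many events must be intersected. Consider dual nondegenerate problems with complete fixed recourse, $l$ rows, $l+d$ columns and a continuously distributed right-hand side. For gradient error $\epsilon\le 1/4$, relative to the width of the dual polytope, intersections of order $\min\{l,\sqrt{l(d+\log(1/\epsilon))}\}$ are sufficient and, in the worst case over problems and distributions, necessary, up to absolute constants. The scheme attaining this order is explicit and independent of the distribution. Its estimates are nonnegative, sum to one, and give the exact gradient of a convex lower bound on the expected recourse. In contrast, truncating the inclusion–exclusion formula at any order below $l$ gives a total error, over all bases, equal to a positive integer that does not depend on the distribution.

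**Keywords:** Stochastic programming, Boole–Bonferroni inequalities, $h$-vector, Hahn polynomials, approximate degree.

## 1. Introduction

We study the two-stage problem

$$\text{minimize } c^{\mathrm T}x+\Psi(x)\quad\text{subject to } Ax=b,\ x\ge0,\tag{1.1}$$

where $\Psi(x)=E\,\psi(\xi-Tx)$ and

$$\psi(w)=\min\{q^{\mathrm T}y: Wy=w,\ y\ge 0\}=\max_{\pi\in D}\pi^{\mathrm T}w,\qquad D=\{\pi:W^{\mathrm T}\pi\le q\}.\tag{1.2}$$

The matrix $W$ has $l$ rows and $l+d$ columns. For instance, $d$ recourse activities may have to cover $l$ random demands, the other columns being slacks. Our standing assumptions are:

(i) $D$ is nonempty and bounded, so that recourse is complete and $d\ge1$;

(ii) exactly $l$ constraints are active at each vertex of $D$, so that $D$ is a simple polytope;

(iii) the distribution $P$ of $\xi$ has a density and a finite first moment.

Let $\pi_1,\dots,\pi_N$ be the vertices of $D$ and $B_1,\dots,B_N$ their bases. Then

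$$\nabla\Psi(x)=-T^{\mathrm T}g(x),\qquad g(x)=\sum_j\alpha_j\pi_j,\qquad \alpha_j=P\big(B_j^{-1}(\xi-Tx)\ge0\big).\tag{1.3}$$

Each $\alpha_j$ is an $l$-dimensional integral. Birge and Qi [1, section 2], following Prékopa [9], estimate it from probabilities of intersections of the events

$$V_{ji}=\{\xi:(B_j^{-1}(\xi-Tx))_i<0\},\qquad i=1,\dots,l.$$

An estimate has *order* $k$ if it intersects at most $k$ events at a time, so that its integrals have dimension at most $k$. On the evidence of an example, Birge and Qi suggest that low orders are enough [1, section 6].

We ask what order is needed for an accurate gradient, and whether the estimate can itself be the gradient of a convex function. We say that $\hat g$ has *error at most* $\epsilon$ if

$$|u^{\mathrm T}(\hat g-g)|\le\epsilon\,\mathrm{wid}(u)\quad\text{for all }u,\tag{1.4}$$

where $\mathrm{wid}(u)=\psi(u)+\psi(-u)$ is the width of $D$ along $u$. Theorems 4.2 and 5.2 show that, for integers $t\ge2$, the order needed to guarantee error $2^{-t}$ for all problems and distributions satisfying (i)–(iii) is

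$$\Theta\Big(\min\big\{l,\sqrt{l(d+t)}\big\}\Big).\tag{1.5}$$

Requiring convexity does not change this order.

For the probability of a single union of $l$ events, the corresponding answer is $\Theta(\min\{l,\sqrt{lt}\})$. This comes from work of Linial and Nisan [7], Kahn et al. [4] and Buhrman et al. [2]. Sherstov [11] and de Wolf [13] extended it to symmetric functions of the events. Applying it to each basis separately gives order $O(\sqrt{l(\log N+t)})$. Since $N=(1+l/d)^d$ for a product of $d$ simplices of equal dimension, this loses an unbounded factor against (1.5). It also gives no convexity. Nor does it give a lower bound that grows with $d$, because errors in different bases may cancel in $g$. The related problem of representing a piecewise linear function exactly by maxima of few affine functions is solved in [6].

Our starting point is that the estimates for different bases are tied together by the faces of $D$. Section 2 uses this to compute their sum. Section 3 studies when the estimates form a gradient and when its potential is convex. Section 4 constructs the scheme of order (1.5), section 5 proves the lower bound, and section 6 gives two examples.

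## 2. Summing the estimates over the bases

Let $\nu_j(w)$ be the number of negative components of $B_j^{-1}w$. The edges of $D$ leaving $\pi_j$ point along the negatives of the rows of $B_j^{-1}$. Hence $\nu_j(w)$ counts the edges at $\pi_j$ along which $\pi^{\mathrm T}w$ increases. We call these edges *improving*, and call $w$ *generic* if it is orthogonal to no edge of $D$. By (iii), $\xi-Tx$ is generic with probability one.

The binomial moments are

$$S_{jr}=\sum_{|I|=r}P\Big(\bigcap_{i\in I}V_{ji}\Big)=E\binom{\nu_j(\xi-Tx)}{r}.$$

A *linear rule of order* $k$ is a function $\rho(i)=\sum_{r\le k}\gamma_r\binom ir$ on $\{0,\dots,l\}$, that is, a polynomial of degree at most $k$. It gives the estimates

$$\hat\alpha_j=\sum_{r\le k}\gamma_rS_{jr}=E\,\rho(\nu_j(\xi-Tx)),\qquad g_\rho(x)=\sum_j\hat\alpha_j\pi_j.\tag{2.1}$$

Truncating the inclusion–exclusion formula at order $k$ corresponds to $\gamma_r=(-1)^r$, or

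$$\rho_k(0)=1,\qquad \rho_k(i)=(-1)^k\binom{i-1}{k}\quad(i\ge1).\tag{2.2}$$

The rule $\rho_l$ is exact. The following count is classical [8, 14].

**PROPOSITION 2.1**

Let $w$ be generic, and let $\pi_F(w)$ minimize $\pi^{\mathrm T}w$ on the face $F$ of $D$. If $f_r$ is the number of $r$-dimensional faces, then

$$\sum_j\binom{\nu_j(w)}r=f_r,\qquad \sum_j\binom{\nu_j(w)}r\pi_j=\sum_{\dim F=r}\pi_F(w).\tag{2.3}$$

The numbers $h_i=\#\{j:\nu_j(w)=i\}$, $0\le i\le l$, are positive and independent of $w$, and $h_0=1$.

*Proof*

Since $D$ is simple, sets of $r$ edges at $\pi_j$ correspond bijectively to $r$-dimensional faces containing $\pi_j$. The edges are all improving exactly when $\pi_j$ is the minimizer on that face. Every face has one minimizer, which proves (2.3).

The equations $\sum_i\binom irh_i=f_r$ are triangular, so they determine the $h_i$. A generic $w$ can give $B_1^{-1}w$ any sign pattern, so $h_i\ge1$. Only the maximizer on $D$ has no improving edge, so $h_0=1$. □

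The sequence $(h_0,\dots,h_l)$ is the *$h$-vector* of $D$.

**THEOREM 2.2**

For every linear rule, every $P$ and every $x$,

$$\sum_j\hat\alpha_j=\sum_i h_i\rho(i).\tag{2.4}$$

For the truncation $\rho_k$ with $k<l$,

$$\sum_j|\hat\alpha_j-\alpha_j|=\sum_{i>k}\binom{i-1}kh_i\ \ge\ \binom l{k+1}.\tag{2.5}$$

*Proof*

Proposition 2.1 gives $\sum_j\rho(\nu_j(w))=\sum_ih_i\rho(i)$ for generic $w$. Taking expectations proves (2.4). By (2.2), $(-1)^k(\hat\alpha_j-\alpha_j)\ge0$ for every $j$ under $\rho_k$. Hence (2.4), applied to $\rho_k-\rho_l$, gives the equality in (2.5). The inequality follows from $h_i\ge1$. □

These sums run over all dual feasible bases. If the density is positive, as in the normal case, every such basis is optimal with positive probability.

## 3. Gradient and convexity properties

For a linear rule, define

$$\psi_\rho(w)=\sum_{r\le k}\gamma_r\sum_{\dim F=r}\ \min_{\pi\in F}\pi^{\mathrm T}w,\qquad \Psi_\rho(x)=E\,\psi_\rho(\xi-Tx).\tag{3.1}$$

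Apart from a linear function, each term depends only on a projection of $w$ of dimension at most $k$. For the exact rule, the identity $\psi_{\rho_l}=\psi$ is Shephard's Euler relation for support functions [10].

**THEOREM 3.1**

For every linear rule, $\Psi_\rho$ is differentiable and $\nabla\Psi_\rho=-T^{\mathrm T}g_\rho$. If $\rho(0)\ge\rho(1)\ge\dots\ge\rho(l)$, then $\psi_\rho$ and $\Psi_\rho$ are convex.

*Proof*

The function $\psi_\rho$ is continuous, piecewise linear and positively homogeneous. By (2.3), its gradient at a generic $w$ is

$$G_\rho(w)=\sum_j\rho(\nu_j(w))\pi_j,\qquad\text{and}\qquad\psi_\rho(w)=G_\rho(w)^{\mathrm T}w.\tag{3.2}$$

Dominated convergence and (iii) give the first statement.

For the second, let $w^0$ lie on exactly one of the hyperplanes orthogonal to edges of $D$. Let $e=[\pi_a,\pi_b]$ be an edge orthogonal to $w^0$. The two-dimensional faces containing $e$ pair the other $l-1$ edges at $\pi_a$ with the other $l-1$ edges at $\pi_b$. On each such polygon, $\pi^{\mathrm T}w^0$ is nonconstant but is constant on the side $e$. Thus $e$ is either its set of minimizers or its set of maximizers. Paired edges are therefore both improving or both not, and $\nu_a(w^0)=\nu_b(w^0)=i$, say.

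Let $w$ cross the hyperplane at $w^0$, with $(\pi_b-\pi_a)^{\mathrm T}w$ changing from negative to positive. Then $\nu_a$ changes from $i$ to $i+1$, and $\nu_b$ changes from $i+1$ to $i$. The contribution to the jump of $G_\rho$ is

$$(\rho(i)-\rho(i+1))(\pi_b-\pi_a),$$

which has nonnegative inner product with the direction of motion. Edges parallel to $e$ contribute in the same way. They share no vertices, and no other $\nu_j$ changes.

Hence $\psi_\rho$ has nondecreasing slope along each line that crosses the hyperplanes one at a time. Such lines are dense, so $\psi_\rho$ is convex by continuity. □

One consequence is that the Bonferroni inequalities also hold for curvature.

**COROLLARY 3.2**

The function $\Psi_{\rho_k}-\Psi$ is convex for odd $k$ and concave for even $k$. In particular, wherever the Hessians exist,

$$\nabla^2\Psi_{\rho_{2r}}\preceq\nabla^2\Psi\preceq\nabla^2\Psi_{\rho_{2r+1}}.$$

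*Proof*

By (2.2), the rule $(-1)^{k+1}(\rho_k-\rho_l)$ is nonincreasing. Apply theorem 3.1 and the linearity of $\Psi_\rho$ in $\rho$. □

Sharp Boole–Bonferroni bounds are nonlinear in the moments. We next show that nonlinear estimates need not be gradients at all. Let $\lambda_j(x)$ be the distribution of $\nu_j(\xi-Tx)$ on $\{0,\dots,l\}$. Any function of the binomial moments of basis $j$ can be written as $\Phi(\lambda_j(x))$. Linear rules correspond to affine $\Phi$.

**THEOREM 3.3**

Let $l\ge2$, $T=I$, $D=\mathrm{conv}\{0,e_1,\dots,e_l\}$, and let $\Phi$ be continuous. If $\sum_j\Phi(\lambda_j(x))\pi_j$ is a gradient field for every $P$ satisfying (iii), then $\Phi$ is affine.

*Proof*

Number the vertices $\pi_0=0$, $\pi_j=e_j$, and put $w_0=0$. Then $\nu_j(w)$ is the number of $w_0,\dots,w_l$ that exceed $w_j$. Call two distributions $\lambda,\lambda'$ *compatible* if they are the distributions of random indices $X,X'$ with $X\ne X'$. Every ordering of the $w_j$ is possible. So for compatible $\lambda,\lambda'$ there is a continuous distribution $P_0$, supported on a compact set of generic vectors, under which $\nu_1$ and $\nu_2$ have distributions $\lambda$ and $\lambda'$.

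Fix $i<l$ and $\theta\in(0,1]$. Choose $w^0$ whose only tie is $w_1^0=w_2^0$, with exactly $i$ larger values. Let $P_1$ be uniform on the ball of radius $\eta/2$ about $w^0$, and let $P=(1-\theta)P_0+\theta P_1$. For small $\eta$, the field depends only on $x_1-x_2$ in the ball $\|x\|<\eta$. Since its curl vanishes, its increments there are parallel to $e_1-e_2$.

Varying $x$ in this ball moves the support of $P_1$ completely across the hyperplane $w_1=w_2$. On that support, $\nu_1$ and $\nu_2$ exchange the values $i$ and $i+1$, and nothing else changes. Writing $\delta_i$ for a point mass, we conclude that

$$\Phi((1-\theta)\lambda+\theta\delta_{i+1})-\Phi((1-\theta)\lambda+\theta\delta_i)\tag{3.3}$$

is unchanged when $\lambda$ is replaced by $\lambda'$.

Every $\lambda$ is compatible with a distribution on $\{0,1\}$, and that distribution is compatible with $\delta_2$. Thus (3.3) depends only on $i$ and $\theta$. It is then additive and continuous in $\theta$, hence linear. So $\Phi$ has constant derivatives in the directions $\delta_{i+1}-\delta_i$, and these span the directions of the probability simplex. □

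The Dawson–Sankoff bound [3] used in [1] is

$$\Phi(\lambda)=\min_{1\le m\le l}\sum_i\lambda(i)\Big(1-\frac im\Big)\Big(1-\frac i{m+1}\Big).$$

For $l\ge3$ it vanishes at $\delta_1$ and $\delta_3$ but not at their average. It therefore fails to give a gradient field for some continuous distribution.

## 4. Convex approximation of low order

We now look for a nonnegative, nonincreasing rule of low order with $\sum_ih_i\rho(i)=1$ and $\rho(0)$ close to one. Since $D$ has at most $l+d$ facets, McMullen's upper bound theorem ([8], [14, section 8.4]) gives $h_i\le\binom{d-1+i}i$ for $0\le i\le l$. Therefore

$$h_0+\dots+h_i\le\binom{d+i}i.\tag{4.1}$$

The orthogonal polynomials for the weights $\binom{d+i}{i}$ on $\{0,\dots,l-1\}$ are the Hahn polynomials with parameters $(d,0,l-1)$ [5, section 9.5]. The one of degree $a\le l-1$ is

$$Q_a(i)=\sum_{r=0}^{a}(-1)^r\binom ir\phi_r(a),\qquad \phi_r(a)=\prod_{s=0}^{r-1}\frac{(a-s)(a+d+1+s)}{(d+1+s)(l-1-s)}.\tag{4.2}$$

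Note that $Q_a(0)=1$. For $1\le n\le l$, define

$$\frac1{\omega_a}=\sum_{i=0}^{l-1}\binom{d+i}iQ_a(i)^2,\qquad p=\sum_{a<n}\omega_aQ_a,\qquad\kappa=\sum_{a<n}\omega_a.$$

As in the classical Chebyshev–Markov inequalities, we use the square of the kernel polynomial $p$.

**PROPOSITION 4.1**

We have $p(0)=\sum_{i<l}\binom{d+i}ip(i)^2=\kappa$. For every integer $t\ge1$,

$$0\le1-\kappa\le\Big(\frac{l(d+t)}{n^2}\Big)^t.\tag{4.3}$$

*Proof*

The first statement follows from orthogonality. Expanding the indicator of $\{0\}$ in the basis $Q_0,\dots,Q_{l-1}$ shows that $\sum_{a<l}\omega_aQ_a(i)$ equals one for $i=0$ and zero for $1\le i<l$. Since $\phi_r(a)=0$ for $a<r$, binomial inversion of (4.2) gives

$$\sum_{a<l}\omega_a\phi_r(a)=1,\qquad r=0,\dots,l-1.\tag{4.4}$$

Taking $r=0$ yields $1-\kappa=\sum_{n\le a<l}\omega_a\in[0,1]$.

We may assume $l(d+t)\le n^2$, since otherwise (4.3) is trivial. Then $t<n\le l$. The function $\phi_t$ is nonnegative and nondecreasing on the nonnegative integers, so (4.4) implies $1-\kappa\le1/\phi_t(n)$. For $0\le s<t$,

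$$\frac{(d+1+s)(l-1-s)}{(n-s)(n+d+1+s)}\le\frac{l(d+t)-s^2}{n^2-s^2}\le\frac{l(d+t)}{n^2}.$$

Multiplying these inequalities proves (4.3). □

Our rule is

$$\rho(i)=\frac1Z\sum_{s=i}^{l-1}p(s)^2,\qquad Z=\sum_{s=0}^{l-1}(h_0+\dots+h_s)\,p(s)^2.\tag{4.5}$$

Apart from the constant $Z$, it depends only on $l$, $d$ and $n$.

**THEOREM 4.2**

Assume (i)–(iii) and $1\le n\le l$. The rule (4.5) has order $2n-1$, and $\epsilon=1-\rho(0)$ satisfies

$$0\le\epsilon\le\Big(\frac{l(d+t)}{n^2}\Big)^t\quad\text{for every integer }t\ge1.\tag{4.6}$$

For every $P$ and $x$:

(a) $\hat\alpha_j\ge(1-\epsilon)\alpha_j\ge0$, $\ \sum_j\hat\alpha_j=1$, and $\sum_j|\hat\alpha_j-\alpha_j|\le2\epsilon$;

(b) $g_\rho(x)$ has error at most $\epsilon$ in the sense of (1.4);

(c) $-T^{\mathrm T}g_\rho$ is the gradient of the convex function $\Psi_\rho$, which is the expected recourse of a linear program whose dual polytope lies in $D$;

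(d) $0\le\Psi(x)-\Psi_\rho(x)\le\epsilon\,E\,\mathrm{wid}(\xi-Tx)$.

In particular, (a)–(d) hold with $\epsilon\le2^{-t}$ for a rule of order at most $\min\{l,\ 1+\sqrt{8l(d+t)}\}$.

*Proof*

The difference $\rho(i)-\rho(i+1)=p(i)^2/Z$ is nonnegative and has degree $2n-2$, and $\rho(l)=0$. Thus $\rho$ is nonnegative, nonincreasing and of order $2n-1$. Interchanging sums gives $\sum_ih_i\rho(i)=1$, so $\rho(0)\le1$. By (4.1) and proposition 4.1, $Z\le\kappa$. Hence

$$\rho(0)\ge p(0)^2/Z\ge\kappa,$$

and (4.6) follows from (4.3).

Since $\rho\ge0$, we have $\hat\alpha_j\ge\rho(0)\alpha_j$. By (2.4), the $\hat\alpha_j$ sum to one. Therefore $\hat\alpha=(1-\epsilon)\alpha+\epsilon\beta$ for a probability vector $\beta$. This proves (a). It also shows that $g_\rho-g$ is $\epsilon$ times a difference of two points of $D$, which proves (b).

For generic $w$, the weights in (3.2) are nonnegative and sum to one, and the optimal vertex $\pi(w)$ has weight $1-\epsilon$. So

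$$G_\rho(w)\in(1-\epsilon)\pi(w)+\epsilon D\subset D.\tag{4.7}$$

By theorem 3.1, $\psi_\rho$ is convex. It is therefore the support function of the convex hull of the finitely many values of $G_\rho$. Writing this polytope by inequalities and dualizing proves (c). Taking the inner product of (4.7) with $w$ gives $0\le\psi(w)-\psi_\rho(w)\le\epsilon\,\mathrm{wid}(w)$, which proves (d).

For the last statement, take $n=\lceil\sqrt{2l(d+t)}\rceil$ if this gives $2n-1\le l$. Otherwise use the exact rule. □

By (d), a solution $\hat x$ of (1.1) with $\Psi_\rho$ in place of $\Psi$ is within $\epsilon\,E\,\mathrm{wid}(\xi-T\hat x)$ of optimal. If bases with $\alpha_j=0$ are discarded, as in [1], and the remaining estimates are rescaled to sum to one, then (a) and (b) still hold.

## 5. Lower bounds

We now show that no estimate, linear or not, improves this order by more than a constant factor. We use two known results on the *approximate degree* $\deg_\epsilon f$ of a function $f:\{-1,1\}^n\to\{0,1\}$. This is the least degree of a polynomial within $\epsilon$ of $f$ at every point. Let $\mathrm{OR}_n(s)=1$ exactly when some $s_i=1$. Let $f^{\oplus m}$ be the sum modulo two of $m$ copies of $f$ in disjoint variables.

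**THEOREM 5.1**

There is an absolute constant $\sigma_0>0$ such that, for all $n,m\ge1$, $t\ge2$ and all $f$,

$$\deg_{2^{-t}}\mathrm{OR}_n\ge\sigma_0\min\{n,\sqrt{nt}\},\qquad \deg_{1/4}f^{\oplus m}\ge\sigma_0\,m\deg_{1/4}f.$$

*Proof*

The first bound is due to Buhrman et al. [2]; see also [13, theorem 1]. The second is due to Sherstov [12, section 1.1]. It is stated there with a different fixed error, which affects approximate degrees only by constant factors [12, section 2.3]. □

**THEOREM 5.2**

There is an absolute constant $\sigma>0$ with the following property. Let $l,d\ge1$, $t\ge2$ and $0\le k<\sigma\min\{l,\sqrt{l(d+t)}\}$ be integers. Then there are a problem (1.2) with $l$ rows and $l+d$ columns satisfying (i) and (ii), and a vector $u$, such that for every $\delta>0$ there are distributions $P^+,P^-$ with bounded densities and compact supports for which, at $x=0$:

(a) every intersection of at most $k$ events $V_{ji}$, from any bases, has the same probability under $P^+$ and $P^-$;

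(b) for every linear map $L:\mathbb R^l\to\mathbb R^k$, the distributions of $L\xi$ under $P^+$ and $P^-$ differ by at most $\delta$ in total variation;

(c) the corresponding vectors in (1.3) satisfy $u^{\mathrm T}(g^+-g^-)>2\cdot2^{-t}\,\mathrm{wid}(u)$.

By (a) and (c), any estimate of order $k$ has error greater than $2^{-t}$ for one of the two distributions. By (b), other $k$-dimensional integrals of functions with values in $[0,1]$ do not help, if they are known only to a fixed positive tolerance.

*Proof*

*Step 1: the polytope.* Put $m=\min\{\lceil d/3\rceil,\lceil l/2\rceil\}$ if $d\ge t$, and $m=1$ otherwise. Let $n=l-m+1$, so that $n\ge\max\{m,l/2\}$. Split $\{1,\dots,n\}$ into $m$ blocks, each of size at least $\lfloor n/m\rfloor$. Write

$$\pi=(v_1,\dots,v_n,\tau_2,\dots,\tau_m)\in\mathbb R^l.$$

Let $z_a$ be the sum of the $v_i$ in block $a$, and put $\tau_1=z_1$. Define $D^0$ by $v\ge0$, $z_1\le1$ and the standard parity inequalities

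$$|\tau_{a-1}-z_a|\le\tau_a\le\min\{\tau_{a-1}+z_a,\ 2-\tau_{a-1}-z_a\},\qquad a=2,\dots,m.\tag{5.1}$$

These are $n+1+4(m-1)=l+3m-2\le l+d$ linear inequalities. Add copies of $z_1\le2$ until there are $l+d$. This defines $W$ and a cost vector $q^0$.

The inequalities force all $z_a$ and $\tau_a$ into $[0,1]$, so $D^0$ is bounded. They are strict when $v>0$ and all $z_a=\tau_a=1/2$. Every $v\ge0$ with all $z_a\le1$ extends to a point of $D^0$. If all $z_a\in\{0,1\}$, the extension is unique and $\tau_m$ is the parity of $\sum_az_a$. Define $u$ by $u^{\mathrm T}\pi=\tau_m$. The width of $D^0$ along $u$ is one.

For $s\in\{-1,1\}^l$, multiply the $i$th coordinate by $s_i$, and let $\pi^0(s)$ be the vertex of $D^0$ that maximizes the resulting vector lexicographically. In each block, it puts $v_i=1$ at the first index with $s_i=1$, if there is one, and zero elsewhere. Thus

$$f(s)=u^{\mathrm T}\pi^0(s)$$

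is the parity of the ORs of the $m$ blocks.

*Step 2: two distributions of signs.* If $d<t$, then $f=\mathrm{OR}_l$. If $d\ge t$, then $f$ has $\mathrm{OR}_{\lfloor n/m\rfloor}^{\oplus m}$ as a restriction, and theorem 5.1 gives

$$\deg_{2^{-t}}f\ge\deg_{1/4}f\ge\sigma_0^2\,m\sqrt{\lfloor n/m\rfloor}\ge\sigma_0^2\sqrt{l\min\{d,l\}/12}.$$

In both cases $\deg_{2^{-t}}f>k$, provided that $\sigma$ is a small enough absolute constant.

By linear programming duality, there is a function $\chi$ on $\{-1,1\}^l$ that is orthogonal to all polynomials of degree at most $k$ and satisfies $\sum_s|\chi(s)|=1$ and $\sum_s\chi(s)f(s)>2^{-t}$. Let $\mu^\pm=2\max\{\pm\chi,0\}$. These are probability distributions with the same marginals on any $k$ signs, and

$$E_{\mu^+}f-E_{\mu^-}f>2\cdot2^{-t}.\tag{5.2}$$

*Step 3: from signs to right-hand sides.* Consider the rows of the inverses of all nonsingular $l\times l$ submatrices of $W$, together with the differences of distinct vertices of $D^0$. Call $w$ *steep* if its components are nonzero and $|w_i|\ge R|w_{i+1}|$ for all $i<l$. Choose $R$ so large that, for each vector $a$ in this finite set and each steep $w$, the sign of $a^{\mathrm T}w$ is that of its first nonzero term.

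For steep $w$ with sign vector $s$, it follows that $\pi^0(s)$ is the unique maximizer of $\pi^{\mathrm T}w$ on $D^0$. It also follows that, for any basis $B$, each condition $(B^{-1}w)_i<0$ depends on just one sign.

Replace $q^0$ by a nearby generic $q$, so that (i) and (ii) hold. The optimal basis for a steep $w$ still depends only on $s$. Call its vertex $\pi^q(s)$. Since $D^0$ is bounded and strictly feasible, $D$ converges to $D^0$ in the Hausdorff metric as $q\to q^0$. Thus $\mathrm{wid}(u)\to1$ and, by uniqueness of the maximizer, $\pi^q(s)\to\pi^0(s)$. By (5.2), we can fix $q$ so that

$$E_{\mu^+}u^{\mathrm T}\pi^q(s)-E_{\mu^-}u^{\mathrm T}\pi^q(s)>2\cdot2^{-t}\,\mathrm{wid}(u).\tag{5.3}$$

Take $\Lambda>0$ with $e^\Lambda\ge2R$. Let $P^\pm$ be the distribution of

$$\xi_i=s_iU_ie^{\theta_i},\qquad i=1,\dots,l,$$

where $s$ has distribution $\mu^\pm$, $U_i$ is uniform on $[1,2]$, and $\theta_i$ is uniform on $[2\Lambda(l-i),\,2\Lambda(l-i)+\Lambda]$. The vector $s$ and all the $U_i$ and $\theta_i$ are independent. These distributions have bounded densities and compact supports, and $\xi$ is always steep. An intersection of $k$ events $V_{ji}$ depends on at most $k$ signs, which proves (a). Statement (c) is (5.3).

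*Step 4: arbitrary linear images.* We show that (b) holds when $\Lambda$ is large. The case $L=0$ is trivial. After deleting dependent rows, we may assume that $L$ has $r\le k$ rows and rank $r$. Let $M=L\,\mathrm{diag}(e^{\theta_i})$ and $\zeta_i=s_iU_i$, so that $L\xi=M\zeta$. For each set $I$ of $r$ columns with $\det L_I\ne0$,

$$\log|\det M_I|=\log|\det L_I|+\sum_{i\in I}\theta_i.$$

For two distinct such sets, condition on all the $\theta_i$ except one in their symmetric difference. This shows that the two logarithms are within $\sqrt\Lambda$ of each other with probability at most $2/\sqrt\Lambda$. Hence, outside an event of probability at most $4^l/\sqrt\Lambda$, one $|\det M_I|$ exceeds all the others by a factor $e^{\sqrt\Lambda}$.

Fix such a $\theta$ and its set $I$. By Cramer's rule,

$$M_I^{-1}L\xi=\zeta_I+C\zeta_{I^c},$$

where the entries of $C$ are at most $e^{-\sqrt\Lambda}$ in absolute value. Given $s$ and $U_{I^c}$, the vector $\zeta_I$ is uniform on a unit cube, and $C\zeta_{I^c}$ is a fixed shift of $\ell_1$ norm at most $2l^2e^{-\sqrt\Lambda}$. The shift changes the distribution by at most this amount in total variation. The distribution of $\zeta_I$ is the same under $\mu^+$ and $\mu^-$. The distance in (b) is therefore at most

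$$4^l/\sqrt\Lambda+4l^2e^{-\sqrt\Lambda}.$$

This bound does not depend on $L$ and tends to zero as $\Lambda\to\infty$. □

## 6. Examples

(1) *The first example of Birge and Qi* [1, (6.1)]. Here $D$ is the square $[-10,10]^2$ cut by the requirement that the coordinates sum to at most $5$. We take $x=0$ and $\xi$ uniform on $[-0.5,1.5]^2$. Direct integration gives the following values.

| $\pi_j$ | $\alpha_j$ | $S_{j1}$ | $S_{j2}$ |
|---|---|---|---|
| $(-10,-10)$ | $1/16$ | $3/2$ | $9/16$ |
| $(10,-10)$ | $3/16$ | $1$ | $3/16$ |
| $(10,-5)$ | $9/32$ | $3/4$ | $1/32$ |
| $(-5,10)$ | $9/32$ | $3/4$ | $1/32$ |
| $(-10,10)$ | $3/16$ | $1$ | $3/16$ |
| sum | $1$ | $5$ | $1$ |

The last two sums count the edges and the two-dimensional faces of the pentagon. By proposition 2.1, they are the same for every continuous distribution and every $x$.

(2) *One activity covering $l$ demands.* Let

$$\psi(w)=\min\{y: y\ge0,\ y\ge w_i\text{ for all }i\}.$$

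Then $d=1$, $D$ is a simplex and all $h_i=1$. If $w_{[0]}\ge\dots\ge w_{[l]}$ are the numbers $0,w_1,\dots,w_l$ in decreasing order, (3.2) gives $\psi_\rho(w)=\sum_i\rho(i)w_{[i]}$. In this case theorem 3.1 reduces to the familiar convexity of an ordered average with decreasing weights.

For $l=1000$, take $n=125$ and $t=5$ in (4.6). The rule (4.5) then has order $249$ and error at most $0.384^5<0.01$. By (2.5), truncation at the same order has total probability error $\binom{1000}{250}$.

## 7. Conclusions

Under assumptions (i)–(iii), the worst-case order of inclusion–exclusion needed for the gradient is given by (1.5). It is attained by a fixed reweighting of the binomial moments that turns (1.1) into another differentiable convex stochastic program. At fixed accuracy, order about $\sqrt l$ suffices when the number of nonbasic columns is bounded. When that number is proportional to $l$, a fixed fraction of the full order may be necessary.

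These results concern the dimension of the integrals, not running time. The scheme uses a list of bases and many intersections, and its coefficients may be large. The lower bound uses distributions whose components have very different scales, so it does not exclude lower orders for special families of distributions. We have not determined the best constant in (1.5).
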